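\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rg}{\mathit{rg}}
\newcommand{\poly}{\mathrm{poly}}

\title{A direct proof of the exponential speed-up for\\
quantum-accessible reinforcement learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent that can explore its environment in superposition may learn much faster
than one that cannot. Dunjko, Liu, Wu and Taylor showed that the gap can be
exponential, using interactive environments built from Simon's problem. Their proof
passes through a chain of oracle problems on the classical side, and through the
simulation of a unitary oracle on the quantum side.

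Here we prove the same theorem, for the same environments, without either step. We
run a classical agent in an environment that never pays, and count the secrets for
which this run could differ from the real one. The quantum agent plays whole episodes
in superposition, and is analyzed by one identity. No result about Simon's problem is
assumed. For secrets of length $n$ we obtain $O(n^2)$ quantum against
$\Omega(n2^{n/4})$ classical interaction steps. The classical bound holds for random
instances, and is tight.
\end{abstract}

\section{Introduction}

In reinforcement learning (RL), a learner is not handed a data set. It is an
\emph{agent} which acts on a \emph{task environment}, observes the consequences, and
is occasionally rewarded \cite{SB}. Its main cost is the number of interaction steps
that pass before it behaves well. It is natural to ask how far quantum mechanics can
reduce this number.

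Dunjko, Taylor and Briegel introduced environments that can be accessed coherently,
and obtained quadratic improvements from quantum search \cite{DTB15,DTB16}. This
approach was later extended to episodes of changing length \cite{HDW}. For agents that
are quantum only internally, separations have been based on the assumed hardness of
the discrete logarithm \cite{JGMBD}. Our subject is the unconditional exponential
separation of Dunjko, Liu, Wu and Taylor \cite[Theorems 1 and 2]{DLWT}. From a function
with a hidden shift $s$, as in Simon's problem \cite{Simon}, they built an environment
$M_2$ which meets three criteria for being interactive, and in which quantum agents
learn exponentially faster than classical ones.

The difficulty is that $M_2$ reveals more than Simon's oracle does. Its reward marks
the string $s$, and one of its actions discloses the first half of $s$. The proof in
\cite{DLWT}, the only one we know of, removes these features by reductions. It passes
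to a deterministic environment with leaked information, and then to a flagged oracle.
It removes the flag by simulation, embeds a smaller instance to remove the leak,
re-randomizes that instance, and finally invokes Simon's lower bound. For the upper
bound, the agent first converts the environment into Simon's unitary oracle.

In this paper we argue in $M_2$ itself. A single count disposes of the leak, the
reward and the collisions together, and it is no longer than the usual proof for
Simon's problem alone. On the quantum side no oracle is built, and the reward is not
uncomputed, since it disturbs only two of the $2^n$ branches.

The tools are known. Counting the differences between queries is the basis of Simon's
lower bound \cite{Simon}; see also the expositions \cite{Cleve,deWolf}. Answering with
fresh labels and choosing the secret afterwards is Shoup's method for generic groups
\cite{Shoup}. The quantum agent runs Simon's algorithm. It erases intermediate
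percepts as in \cite[Appendix A.2]{DLWT}, and we analyze it through collision
probabilities, as Kaplan et al.\ do for imperfect promises \cite{KLLN}. Our
contribution is to show that, applied directly to the environment, these tools make
all the intermediate problems unnecessary.

Section~\ref{sec:tb} fixes the definitions, and Section~\ref{sec:crit} recalls the
criteria. Section~\ref{sec:main} describes $M_2$ and proves the separation, and
Section~\ref{sec:dis} contains a discussion. Two short appendices check the criteria
and treat other conventions for efficiency.

\section{Technical background}\label{sec:tb}

\subsection{Reinforcement learning and efficiency}

The environment is a Markov decision process (MDP). When the agent takes action $a$ in
state $\sigma$, the environment moves to $\sigma'$ with probability
$P(\sigma'|\sigma,a)$. The agent receives a \emph{percept}, consisting of $\sigma'$ and
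a reward $r(\sigma,a)\in\{0,1\}$. If $r_t$ is the reward at step $t$, the
\emph{return} after $p$ steps is
\[
G_p=\sum_{k\ge1}w_k\,r_{p+k},\qquad w_1\ge w_2\ge\dots\ge0,\qquad \sum_k w_k<\infty .
\]
For a finite horizon $N$, we have $w_k=1$ if $k\le N$ and $w_k=0$ otherwise. For a
discount factor $0<\gamma<1$, we have $w_k=\gamma^{k-1}$.\footnote{The discount is
counted from step $p$. Otherwise every agent would become efficient just by waiting.}

The agent's \emph{value} $V_p$ is the expectation of $G_p$, given the environment and
the history of the first $p$ steps. Let $V^*(\sigma)$ be the largest expected return
attainable from $\sigma$, and let $\sigma_p$ be the state after $p$ steps. The agent is
\emph{$(\epsilon,\delta)$-efficient after $p$ steps} if
\[
\Pr\bigl[\,V_p\ge V^*(\sigma_p)-\epsilon\,\bigr]\ge1-\delta .
\]
This is the notion of \cite{DLWT}, with the comparison to an optimal agent made
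precise in the standard way \cite{Kakade}.

\subsection{Quantum access to the environment}

In the framework of \cite{DTB15,DLWT}, the environment has a memory $E$ and shares a
register $C$ with the agent. An MDP has many quantum realizations, and the theorem of
\cite{DLWT} asserts a speed-up in a suitable one. We use the realization in which a
step is the isometry
\begin{equation}\label{eq:step}
\ket{\sigma}_E\ket{a}_C\;\longmapsto\;
\ket{\sigma,a}_D\sum_{\sigma'}\sqrt{P(\sigma'|\sigma,a)}\;
\ket{\sigma'}_E\ket{\sigma',r(\sigma,a)}_C ,
\end{equation}
after which the environment discards the fresh register $D$. On classical actions this
reproduces the MDP.

The agents of \cite{DLWT} may collect discarded registers (\emph{scavenging}) and may
alter the environment's memory (\emph{hijacking}). We use only scavenging, and charge
one interaction step per register. It is of no use to a classical agent, which already
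knows $\sigma$ and $a$.

\subsection{Simon's promise}

A function $f:\{0,1\}^n\to\{0,1\}^n$ satisfies \emph{Simon's promise} with shift $s$ if
\[
f(x)=f(x')\iff x\oplus x'\in\{0^n,s\}.
\]
In other words, $f$ assigns distinct labels to the \emph{classes} $\{x,x\oplus s\}$. A
\emph{random instance} is obtained by choosing $s$ uniformly, and then $f$ uniformly
among the functions with shift $s$.\footnote{Excluding $s=0^n$ would increase any
probability by a factor of at most $(1-2^{-n})^{-1}$.} Throughout, $n\ge6$ is even.

\section{Criteria for interactive problems}\label{sec:crit}

Any oracle can be presented as an environment that answers one query per step. To
exclude such examples, Ref.~\cite{DLWT} makes three deliberately informal demands.
\begin{itemize}
\item[$a)$] \emph{Rewards come late.} The number of steps that an optimal agent needs
from one reward to the next grows with the instance size.
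\item[$b)$] \emph{Actions matter.} Each choice along the way affects both the later
states and the eventual reward.
\item[$c)$] \emph{States matter.} The optimal action depends on the current state, so
that no fixed sequence of actions is optimal.
\end{itemize}
The environment $M_2$ was designed to meet them. They play no part in the separation,
and we verify them in Appendix~\ref{app:crit}.

\section{An interactive environment with an exponential speed-up}\label{sec:main}

\subsection{From Simon's promise to an environment}\label{sec:env}

\paragraph{The MDP $M_2$}
Let $f$ satisfy Simon's promise with shift $s$. The actions are $0$, $1$ and $\rg$. The
states are the words of length $1,\dots,n-1$ over these three letters, together with
\emph{roots} labelled by $\{0,1\}^n\cup\{\bot\}$. Every root stands for the empty word,
and the agent starts at a fixed root.
\begin{itemize}
\item At a root, $\rg$ is a \emph{jump} to the word $s_1\dots s_J$, with $J$ uniform in
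$\{1,\dots,n/2\}$.
\item In every other case, the action is appended to the current word.
\item When the word $x$ reaches length $n$, the \emph{episode} ends. The environment
moves to the root $f(x)$, or to $\bot$ if $x$ contains $\rg$.\footnote{In \cite{DLWT},
a misplaced $\rg$ leads along an arbitrary path to the end of the episode. We have
fixed one such choice.} The reward is $1$ if $x=s$, and we then say that the episode is
\emph{won}. All other rewards are $0$.
\end{itemize}
An episode thus lasts $n+1-J$ steps if it begins with a jump, and $n$ steps otherwise.

\paragraph{Optimal behavior}
Let $\pi^*$ be the policy that jumps at every root, and plays $s_{j+1}$ at every word of
length $j$. Take any agent after $p$ steps, and let both it and $\pi^*$ continue from
$\sigma_p$. Draw a value of $J$ for each future episode, and use the same values in
both runs.

The episode in progress, if there is one, ends at the same time in both runs, and
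$\pi^*$ wins it if it can still be won. Every later episode is won by $\pi^*$, and takes
$\pi^*$ no longer than it takes the agent. Since the weights do not increase, $\pi^*$
earns at least as much as the agent \emph{from each episode}. Hence $\pi^*$ is optimal.

Call the first episode that begins after step $p$ the \emph{next} episode. The policy
$\pi^*$ completes it within $2n$ steps, and so earns at least $w_{2n}$ from it. Taking
expectations gives
\begin{equation}\label{eq:loss}
V^*(\sigma_p)-V_p\;\ge\;
w_{2n}\Pr[\text{the agent does not win the next episode}\mid f,\text{history}].
\end{equation}

\subsection{The exponential speed-up}

\paragraph{Hardness for classical agents}
We claim that, for every classical agent on a random instance,
\begin{equation}\label{eq:hard}
\Pr[\text{one of the first $q$ episodes is won}]\;\le\;q^2\,2^{-n/2}.
\end{equation}

Given $s$ and the past, the label of a class not yet visited is uniform among the
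unused labels. We may therefore generate $f$ during the interaction. Let
$y_1,y_2,\dots$ be a uniformly random ordering of $\{0,1\}^n$, independent of $s$, and
give the label $y_i$ to the $i$-th distinct class in which an episode ends.

Now fix this ordering, the agent's coins, the values of $J$, and the first half of $s$.
Only the second half of $s$ remains random, and it is uniform over $2^{n/2}$ values.

Run the agent for $q$ episodes in a \emph{dummy} environment, which differs from $M_2$
in two ways: it never pays, and it gives the label $y_i$ to the $i$-th distinct binary
\emph{string} $x_i$ with which an episode ends. Jumps involve only the first half of
$s$. So the dummy run, and with it the list $x_1,x_2,\dots$ of at most $q$ strings, does
not depend on the second half. Put
\[
B=\{x_i\}_i\cup\{x_i\oplus x_j\}_{i<j},\qquad |B|\le q+\binom q2\le q^2 .
\]
If $s\notin B$, then none of the $x_i$ equals $s$, and no two of them share a class.
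Each answer of the dummy is then the answer that $M_2$ gives to the same history. By
induction on the steps the two runs coincide, and no episode is won. As $B$ is a fixed
set, $\Pr[s\in B]\le q^22^{-n/2}$, which proves \eqref{eq:hard}.

Suppose now that the agent is $(\epsilon,\delta)$-efficient after $p$ steps, with
$\epsilon<w_{2n}$. By \eqref{eq:loss}, it wins the next episode with probability at
least $c=(1-\delta)(1-\epsilon/w_{2n})$. Episodes last more than $n/2$ steps, so the next
episode is among the first $\lfloor2p/n\rfloor+2$. Thus \eqref{eq:hard} gives
$c\le(2p/n+2)^2\,2^{-n/2}$, and we have shown the following.

\begin{theorem}\label{thm:cl}
Let $\epsilon<w_{2n}$ and $\delta<1$, and put $c=(1-\delta)(1-\epsilon/w_{2n})$. If a
classical agent is $(\epsilon,\delta)$-efficient after $p$ steps on a random instance of
$M_2$, then
\[
p\;\ge\;\tfrac12\sqrt c\;n\,2^{n/4}-n .
\]
In particular, this holds for an agent that is efficient on every instance.
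\end{theorem}

The condition $\epsilon<w_{2n}$ asks that the horizon be long enough for a reward to
count. Some condition of this kind is necessary, and is implicit in \cite{DLWT}. If
$N\le n/2$, or if $\gamma$ is a constant, then the optimal value of a root is zero or
exponentially small, and every agent is efficient at the outset.

\paragraph{Efficiency for quantum agents}
Starting at a known root, the agent plays the action $(\ket0+\ket1)/\sqrt2$ for $n$
steps, keeping the percepts and scavenging the discarded registers. It never uses
$\rg$, so all the transitions in \eqref{eq:step} are deterministic.

In the branch with actions $x\in\{0,1\}^n$, the agent now holds the old root, the string
$x$, two copies of each intermediate state $x_1\dots x_j$, the intermediate rewards
(all zero), and the last percept. It erases the intermediate states by CNOT gates
controlled on $x$. Up to registers in fixed states, what remains is
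\[
\ket\psi=2^{-n/2}\sum_x\ket x\ket{F(x)},\qquad F(x)=\bigl(f(x),\mathbf 1[x=s]\bigr),
\]
where $\ket{F(x)}$ stands for the last percept together with the environment's copy of
$f(x)$. The agent measures the first register in the Hadamard basis, and obtains a
string $z$. It also measures the last percept, which leaves the environment at a known
root again. Repeating the procedure therefore gives independent samples of $z$.

For $t\in\{0,1\}^n$, the shift $X^t:\ket x\mapsto\ket{x\oplus t}$ is diagonal in the
Hadamard basis, with eigenvalues $(-1)^{z\cdot t}$. Hence, with $x$ uniform,
\[
\E\,(-1)^{z\cdot t}=\bra\psi X^t\otimes I\ket\psi=\Pr_x[F(x\oplus t)=F(x)].
\]
If $t\notin\{0^n,s\}$, the right side is $0$ by the promise, so $z\cdot t=0\pmod 2$ with
probability $1/2$. If $t=s$, the equality $F(x\oplus t)=F(x)$ can fail only for
$x\in\{0^n,s\}$. The right side is then at least $1-2^{1-n}$, so $z\cdot s=1$ with
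probability at most $2^{-n}$.

The agent takes $2n$ samples, at a cost of $2n$ steps each, and solves the equations
$z\cdot t=0$ for $t$ by Gaussian elimination. By the union bound, the set of solutions
is exactly $\{0^n,s\}$, except with probability at most
$2^n\cdot2^{-2n}+2n\cdot2^{-n}$. This set determines $s$, and from then on the agent
follows $\pi^*$ classically. Together with Theorem~\ref{thm:cl} and
Lemma~\ref{lem:crit} of Appendix~\ref{app:crit}, this gives the main theorem of
\cite{DLWT}, with explicit bounds.

\begin{theorem}\label{thm:main}
The MDPs $M_2$ satisfy criteria $a)$--$c)$, and separate classical from quantum
$(\epsilon,\delta)$-efficient agents exponentially:
\begin{itemize}
\item[(i)] A polynomial-time quantum agent is $\bigl(0,(2n+1)2^{-n}\bigr)$-efficient
after $4n^2$ steps, on every instance.
\item[(ii)] If $1-\delta$ and $1-\epsilon/w_{2n}$ are at least $1/\poly(n)$, then every
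classical agent needs $2^{n/4}/\poly(n)$ steps, even on a random instance. If they are
at least a positive constant, it needs $\Omega(n2^{n/4})$ steps.
\end{itemize}
In particular, let each of $\epsilon,\delta\in(0,1)$ be constant or polynomially
decaying. Then the separation is $O(n^2)$ against $\Omega(n2^{n/4})$, for every finite
horizon $N\ge2n$ and every discount factor $\gamma\ge\epsilon^{1/(4n)}$.
\end{theorem}

\noindent For the last sentence, note that $w_{2n}=1$ in the first case, and
$w_{2n}\ge\sqrt\epsilon$ in the second.

\section{Discussion}\label{sec:dis}

The two features that distinguish $M_2$ from Simon's oracle turn out to cost little.
The reward adds $q$ elements to the set $B$, and the jump restricts $s$ to $2^{n/2}$
candidates. Neither requires a reduction, and the bound applies to random instances
from the start.

Working directly also avoids a step of the original proof that needs repair. In
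\cite[Appendix B.2]{DLWT}, functions $f_0,f_1$ with shifts $s_0,s_1$ are combined into
$(x_0,x_1)\mapsto(f_0(x_0),f_1(x_1))$. If both shifts are non-zero, this function is
invariant under $(s_0,0)$ and $(0,s_1)$ separately. It is then four-to-one, and violates
Simon's promise. Theorem~\ref{thm:cl} shows that the conclusion about $M_2$ is correct
nonetheless.

For constant $\delta$, the bound $\Omega(n2^{n/4})$ is tight. Write $s=uvv'$, with parts
of lengths $n/2$, $\lceil n/4\rceil$ and $\lfloor n/4\rfloor$. A classical agent sees
$u$ within $O(n)$ jumps, except with probability $\delta$. It then plays the
$O(2^{n/4})$ strings of the forms $(u,*,0)$ and $(0,0,*)$. These include $(u,v,0)$ and
$(0,0,v')$. So either two distinct strings receive the same label, and their sum is $s$,
or else $s=0^n$.

We have not treated the separate, super-polynomial result of \cite{DLWT} for Recursive
Fourier Sampling. Also, our agent still relies on scavenging, and uses superpositions
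only in the deterministic part of the environment. In these respects its scope is that
of the original.

\appendix

\section{Verifying the criteria}\label{app:crit}

\begin{lemma}\label{lem:crit}
Every instance of $M_2$ satisfies $a)$--$c)$, for any discount factor and for any finite
horizon $N\ge2n$.
\end{lemma}

\begin{proof}
$a)$ Under any policy, consecutive rewards are at least $n/2+1$ steps apart.

$b)$ At every root and every binary word, the actions $0$ and $\rg$ give different
distributions of the next state. At every root and every prefix of $s$, one bit keeps
the reward within reach and the other forfeits it. These are all the states in which the
episode can still be won. (Here, as in \cite{DLWT}, no action can rescue a lost
episode.)

$c)$ Suppose that a fixed sequence of actions is optimal from a root. In the comparison
of Section~\ref{sec:env}, it must then almost surely earn exactly as much as $\pi^*$
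from each episode.

Declining a jump for which $J>1$ delays all later rewards. Under a discount this is a
strict loss. Under a finite horizon with at least $n+2$ steps left, it is a loss with
positive probability, because a reward of $\pi^*$ may fall on the very last step.
Indeed, $k$ episodes of $\pi^*$, the first with $J>1$, can have any total length in
$[k(n/2+1),\,kn-1]$, and for $n\ge6$ these intervals cover all integers from $n+2$ on.

So the first action is $\rg$. If this jump has $J=n/2$, the agent is at a root after
$n/2+1$ steps, with at least $3n/2-1\ge n+2$ steps left. Hence action number $n/2+2$ is
also $\rg$. But if the first jump has $J=1$, that action falls inside the first episode
and forfeits its reward. The optimal action at this step therefore depends on the state,
and no fixed sequence is optimal.
\end{proof}

\section{Other conventions for efficiency}\label{app:conv}

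One may prefer to normalize the weights, to allow $\epsilon\ge w_{2n}$, or to use as the
benchmark the expected return of an agent that has been optimal since the first step.
For polynomial horizons, the separation survives these changes.

\begin{lemma}
Let $W=\sum_kk^2w_k$ and $\eta>0$. If a classical agent on a random instance has
$V_p\ge\eta$ with probability at least $1-\delta$, then
$(p+1)^2\ge(1-\delta)\,\eta\,2^{n/2}/W$.
\end{lemma}

\begin{proof}
Step $t$ lies in one of the first $t$ episodes, so $\E\,r_t\le t^22^{-n/2}$ by
\eqref{eq:hard}. Since $p+k\le(p+1)k$, we get
$(1-\delta)\eta\le\E\,V_p=\E\,G_p\le(p+1)^2\,W\,2^{-n/2}$.
\end{proof}

We have $W\le N^3$ for a finite horizon and $W\le2(1-\gamma)^{-3}$ under a discount, and
normalizing only decreases $W$. So let $N$, or $1/(1-\gamma)$, be polynomial in $n$, and
let $1-\delta\ge1/\poly(n)$. A classical agent then needs $2^{n/4}/\poly(n)$ steps to
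come within $\epsilon$ of any benchmark that exceeds $\epsilon$ by $1/\poly(n)$. A
benchmark of at most $\epsilon$ is met without any reward at all.

The quantum agent of Theorem~\ref{thm:main} does not depend on the weights. Having found
$s$, it can also reach the state $s_1\dots s_{n-1}$ in $n-1$ further steps. This state
maximizes $V^*$: from it $\pi^*$ is rewarded at once, and the gaps between its later
rewards have the same distribution from every starting state. The agent then meets any
benchmark that is an average of optimal values.

\end{document}
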